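# Instability and Cycles of a Primal-Dual Scheme for Geometric Medians Located at Data Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeling and Kunisch proved that their primal-dual iteration for the geometric median of non-colinear data is locally asymptotically stable if the step size $\tau$ is large and the median is not a data point. Their computations suggested that neither assumption is needed. It is shown here that the first can be dropped and that the second cannot. Among non-colinear sets of $n\ge3$ distinct points in $\mathbb R^m$ whose median is one of the points, an open and dense subset has the following property: for every sufficiently large $\tau$, the solution is unstable and the iteration has a nonconstant periodic orbit. For each prime $q\ge7$, a nonempty open set of such data has an attracting cycle of period $q$ for all large $\tau$. Finally, a planar data set with a repeated point is constructed whose solution is unstable for every $\tau>0$.

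**Keywords:** geometric median, primal-dual iteration, instability, periodic orbits, piecewise linear maps

## 1 Introduction

The geometric median minimizes the sum of Euclidean distances to given points. Since this sum has a kink at each point, the median coincides with a data point on an open set of data, and an algorithm cannot treat this case as exceptional. For the iteration of Weiszfeld [12] the case is well understood. Let $\gamma$ be the length of the sum of the unit vectors pointing from the median to the other data points. If $0<\gamma<1$, the iteration converges locally with linear rate $\gamma$ [5]. Iterates which land on a data point can be handled as in [11]. See [2] for a survey.

Keeling and Kunisch [6] proposed a primal-dual iteration which is defined everywhere and has a single parameter $\tau>0$. Their Theorem 1 gives local asymptotic stability for non-colinear data when $\tau$ is sufficiently large and the median is not a data point. Their Remark 1 reports convergence in computations for all $\tau>0$, also when the median is a data point. The scheme is cited in [9] as a stable alternative to Weiszfeld's. No analysis of it at a data point appears to have been published.

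The purpose of this work is to determine which assumptions of that theorem can be removed. The restriction on $\tau$ is unnecessary (Theorem 1). At data points, however, the conclusion is generically reversed. There is an open and dense set $\Gamma\subset(0,1)$ such that, if $\gamma\in\Gamma$, then for all sufficiently large $\tau$ the solution is unstable and some iterates cycle forever (Theorem 2). An example is the triangle with vertices $(0,0)$ and $(7,\pm24)$. On certain subintervals of $\Gamma$ there is an attracting cycle for large $\tau$ (Theorem 3). Moreover, if a point may be repeated, there are data for which no value of $\tau$ gives stability (Theorem 4).

The source of this behavior is the recurrence
$$s_{l+1}=s_l+\gamma|s_l|-s_{l-1},\tag{1.1}$$
which governs the iteration near the median when $\tau$ is large. It belongs to a two-parameter family studied by Beardon, Bullett and Rippon [1] and by Lagarias and Rains [7], [8]. The classification of rational rotation numbers in [7] is used below. The idea of obtaining density from prime periods is taken from [8], where the coefficient of $|s_l|$ is a fixed transcendental number and that of $s_l$ varies. Here the coefficient of $|s_l|$ varies, in a range where monotonicity of the rotation number was left open in [7]. The additional ingredients are a three-step identity, which gives monotonicity, and a reduction modulo 2, which excludes degenerate prime periods.

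The paper is organized as follows. In Section 2 the scheme is expanded about its solution, and Theorem 1 is proved. In Section 3 the set $\Gamma$ is shown to be open and dense. Instability and cycling are established in Section 4, and attracting cycles are constructed in Section 5. The example covering all step sizes is given in Section 6, and Section 7 concludes.

## 2 Summary of the Primal-Dual Scheme

Let $y_1,\dots,y_n\in\mathbb R^m$ be distinct and not colinear, let $c_j>0$, and let $|\cdot|$ denote the Euclidean norm. The geometric median $\mu^\star$ is the unique minimizer of $\sum_jc_j|\mu-y_j|$. With a superscript $+$ marking the next iterate, the scheme is
$$d_j^+=\frac{d_j+\tau(\mu-y_j)}{1+\tau|\mu-y_j|},\qquad \mu^+=\mu-\sum_jc_jd_j^+\Big/\sum_j\frac{\tau c_j}{1+\tau|\mu-y_j|}.\tag{2.1}$$
For $c_j=1$ this is a rearrangement of (3.6) – (3.7) in [6]. Integer weights describe the same scheme applied to repeated points whose dual variables are initialized equally. A common factor in the weights has no effect. A state is called *admissible* if $|d_j|\le1$ for all $j$.

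Translate the data so that $\mu^\star=0$. The *solution* consists of $\mu^\star$ and the vectors $d_j^\star$ determined by $d_j^\star=-y_j/|y_j|$ for $y_j\ne0$ and $\sum_jc_jd_j^\star=0$. With $x=\tau\mu$, $e_j=d_j-d_j^\star$ and $r_j=x-\tau y_j$, the scheme becomes
$$e_j^+=\frac{e_j+r_j-|r_j|d_j^\star}{1+|r_j|},\qquad x^+=x-\sum_jc_je_j^+\Big/\sum_j\frac{c_j}{1+|r_j|}.\tag{2.2}$$
Write this as $Z^+=F_\tau(Z)$ with $Z=(x,e_1,\dots,e_n)$, and set
$$w_j=\frac1{1+\tau|y_j|},\qquad W=\sum_jc_jw_j,\qquad P_j=I-d_j^\star d_j^{\star\mathrm T}.$$
For fixed $\tau$ it follows that $F_\tau(Z)=H_\tau(Z)+O(\|Z\|^2)$, where the positively homogeneous map $H_\tau$ is given by
$$e_j^+=\begin{cases}w_j(e_j+P_jx),&y_j\ne0\\ e_j+x-|x|d_j^\star,&y_j=0\end{cases}\qquad\quad x^+=x-\frac1W\sum_jc_je_j^+.\tag{2.3}$$

**Theorem 1** *If $\mu^\star$ is not a data point, then the solution is locally asymptotically stable for every $\tau>0$.*

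*Proof:* Here $H_\tau$ is the Jacobian of $F_\tau$. Suppose it has an eigenvalue with $|\lambda|\ge1$. The eigenvector satisfies $e_j=w_jP_jx/(\lambda-w_j)$, so it can be normalized by $|x|=1$. The numbers $p_j=\bar x^{\mathrm T}P_jx$ lie in $[0,1]$, and they do not all vanish since the data are not colinear. By (2.3),
$$(\lambda-1)W+\sum_jc_jw_jp_j\frac{\lambda}{\lambda-w_j}=0.\tag{2.4}$$
For real $\lambda\ge1$ the left side is positive, and for real $\lambda\le-1$ it is at most $-2W+W$. For nonreal $\lambda$, multiplying by $(\lambda-1)/\lambda$ and taking imaginary parts gives
$$W(1-|\lambda|^{-2})+\sum_jc_jw_jp_j\frac{1-w_j}{|\lambda-w_j|^2}=0,$$
which is also impossible. ∎

From now on, unless otherwise specified, the median is the data point $y_1=0$, and the weights are scaled so that $c_1=1$. Define
$$a=d_1^\star=\sum_{j\ge2}c_j\frac{y_j}{|y_j|},\qquad\gamma=|a|.\tag{2.5}$$
The condition $\gamma\le1$ is necessary and sufficient for $y_1$ to be the median. The solution is called *unstable* if there is a $\delta>0$ such that every neighborhood of the solution contains an admissible initial state with $\sup_l|\mu_l-\mu^\star|\ge\delta$.

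**Lemma 1** *The solution is unstable if there is a ball about $Z=0$ which is left by orbits with arbitrarily small admissible initial states.*

*Proof:* Suppose that $\|Z_0\|\le\delta$ and $|x_l|\le\delta$ for all $l$, where $2\delta<\tau\min_{j\ge2}|y_j|$. For $j\ge2$, (2.2) gives $|e_j^+|\le(|e_j|+2\delta)/(1+\tau|y_j|/2)$, so $e_j=O(\delta)$ uniformly in $l$. The second equation in (2.2) then gives $e_1=O(\delta)$. Thus, for small $\delta$ the orbit stays in the ball. ∎

## 3 Resonance in the Limiting Recurrence

For $A,B\in\mathbb R$ define
$$T_{A,B}(s,s')=\begin{cases}(As-s',s),&s\ge0\\(Bs-s',s),&s<0\end{cases}\qquad\quad T_\gamma=T_{1+\gamma,1-\gamma}.\tag{3.1}$$
The orbits $z_l=(s_l,s_{l-1})$ of $T_\gamma$ correspond to solutions of (1.1). Reversing a solution in time gives another solution.

Each map $T=T_{A,B}$ takes rays to rays and induces an orientation preserving circle homeomorphism. Let $\Phi$ be its lift with $\Phi(\pi/2)=\pi$. Since both linear pieces have determinant one, $\Phi$ is continuously differentiable, and with $\mathbb R^2=\mathbb C$,
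$$(\Phi^q)'(\theta)=|T^qe^{i\theta}|^{-2}.\tag{3.2}$$

The rotation number $\rho=\lim_l\Phi^l(\theta)/(2\pi l)$ has the following standard properties [4, Section 11.1]. It is continuous and monotone in the lift. If one lift is everywhere strictly below another, their rotation numbers cannot be the same irrational number. Finally, $\rho$ is greater than, equal to or less than $p/q$ according as
$$g(\theta)=\Phi^q(\theta)-\theta-2\pi p\tag{3.3}$$
is positive everywhere, has a zero, or is negative everywhere.

Two results of Lagarias and Rains are needed. By [7, Theorem 2.3], $T$ has finite order if the orbit of $(0,1)$ is periodic. By [7, Theorem 2.4], if $\rho$ is rational, then one of the following cases holds.

(i) The circle map has exactly one periodic orbit, and $T$ has exactly one nonzero periodic orbit up to scaling.

(ii) The circle map has exactly two periodic orbits, and $T$ has no nonzero periodic orbit. The forward orbits of $T$ over one of the two are unbounded.

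(iii) $T$ has finite order.

A value $\gamma\in(0,1)$ is called *resonant* if
$$T_\gamma^qz^\star=\lambda z^\star\quad\text{for some } z^\star\ne0,\quad q\ge2,\quad\lambda>1.\tag{3.4}$$
This is equivalent to case (ii). The set of resonant values is denoted by $\Gamma$.

If $g$ in (3.3) takes both signs, then $\gamma\in\Gamma$. Indeed, in case (iii) a function $g$ with a zero vanishes identically. In case (i) the circle map permutes the arcs between the zeros of $g$ transitively and preserves the sign of $g$.

As an example, let $\gamma=14/25$ and $z_0=(1,-y)$ with $0.50\le y\le0.52$. Then $s_0,\dots,s_3>0>s_4,s_5,s_6$, and with coefficients rounded to six decimals,
$$(s_7,s_6)=(0.846213+0.618429\,y,\ \ 0.007511-1.176246\,y).\tag{3.5}$$
The quantity $s_6+ys_7$ is below $-0.002$ at $y=0.50$ and above $0.003$ at $y=0.52$. At a zero, (3.4) holds with $q=7$ and $\lambda=s_7>1.15$. Hence $14/25\in\Gamma$.

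The following variation formula is used for two kinds of perturbation. Let an orbit of $T$ be perturbed with $z_0$ fixed, and let the derivatives satisfy $\dot z_{l+1}=L_l\dot z_l+b_l$, where $L_l$ is the linear piece applied to $z_l$. Then $\det(z_{l+1},\dot z_{l+1})=\det(z_l,\dot z_l)+\det(z_{l+1},b_l)$. Thus, the derivative of the angle of $z_k$ is
$$|z_k|^{-2}\sum_{l=0}^{k-1}\det(z_{l+1},b_l).\tag{3.6}$$

**Lemma 2** *For every $\theta$, the value $\Phi_\gamma^6(\theta)$ is strictly decreasing in $\gamma\in[0,1]$. The rotation number $\rho(\gamma)$ is continuous and nonincreasing, with $\rho(0)=1/6$ and $\rho(1)=0$.*

*Proof:* Adding two consecutive instances of (1.1) gives
$$s_l+s_{l+3}=\gamma(|s_{l+1}|+|s_{l+2}|).$$
For $\gamma>0$ and a nonzero solution the right side is positive. Since $s\mapsto s|s|$ is odd and increasing,
$$s_l|s_l|+s_{l+3}|s_{l+3}|>0.\tag{3.7}$$
For fixed $z_0$, each $z_l$ is continuous and piecewise polynomial in $\gamma$. Apart from finitely many $\gamma$, (3.6) applies with $b_l=(|s_l|,0)$ and gives
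$$\partial_\gamma\Phi_\gamma^k(\theta)=-|z_k|^{-2}\sum_{l=0}^{k-1}s_l|s_l|.\tag{3.8}$$
For $k=6$ this is negative by (3.7). Finally, $T_0$ makes one turn in six steps, and $T_1$ fixes $(1,1)$. ∎

**Lemma 3** *Let $0<\gamma<1$ and let $q$ be prime. Then a nonzero $q$-periodic solution of (1.1) has no vanishing term. In particular, $T_\gamma^q\ne I$.*

*Proof:* Suppose that $s_0=0$. After scaling and possibly reversing time, $z_0=(0,1)$. Then $T=T_\gamma$ has finite order. The circle map of $T^q$ has finite order and a fixed point, so it is the identity. By (3.2), $T^q=I$.

If $s_1,\dots,s_{q-1}$ were all nonzero, then $T^{q-1}$ would be linear near $z_1$, and its inverse $T$ would be linear near $(0,1)$. This is false since $\gamma>0$. Hence $s_k=0$ for some $0<k<q$.

Choose $\sigma_l\in\{\pm1\}$ with $|s_l|=\sigma_ls_l$. Then $s_l=Q_l(\gamma)$ for the integer polynomials
$$Q_0=0,\qquad Q_1=-1,\qquad Q_{l+1}=(1+\sigma_lX)Q_l-Q_{l-1}.$$
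The leading coefficient of $Q_q$ is $\pm1$. Therefore the minimal polynomial of $\gamma$ is monic with integer coefficients, and it divides both $Q_k$ and $Q_q$ in $\mathbb Z[X]$. Let $\alpha$ be a root of its reduction modulo 2 in an extension field of $\mathbb F_2$. In this field the signs disappear:
$$\begin{bmatrix}Q_{l+1}(\alpha)\\Q_l(\alpha)\end{bmatrix}=M^l\begin{bmatrix}1\\0\end{bmatrix},\qquad M=\begin{bmatrix}1+\alpha&1\\1&0\end{bmatrix}.$$
The integers $l$ for which $M^l$ preserves the line through $(1,0)$ form a group. This group contains the coprime numbers $k$ and $q$, so it contains $1$. However, $M$ does not preserve that line. ∎

**Lemma 4** *The set $\Gamma$ is open and dense in $(0,1)$. If $q$ is prime and $0<p/q<1/6$, then $\{\gamma:\rho(\gamma)=p/q\}$ is an interval of positive length whose interior lies in $\Gamma$.*

*Proof:* By (3.2), the ray in (3.4) gives a simple zero of $g$. This zero persists under small changes of $\gamma$, as does the inequality $\lambda>1$. Thus, $\Gamma$ is open.

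Let $\gamma_1<\gamma<\gamma_2$ have the same rational rotation number $p/q$. The function $\Phi^{6q}(\theta)-\theta-12\pi p$ has a zero for the parameter $\gamma_1$ and a zero for $\gamma_2$. By Lemma 2, for the parameter $\gamma$ it is negative at the first and positive at the second. Hence $\gamma\in\Gamma$.

Now let $q$ be prime, and suppose that $p/q\in(0,1/6)$ is attained only at $\gamma_0$. Then $g>0$ for $\gamma<\gamma_0$ and $g<0$ for $\gamma>\gamma_0$, so $g\equiv0$ at $\gamma_0$. By (3.2), $T_{\gamma_0}^q=I$, contradicting Lemma 3.

Finally, consider any open subinterval of $(0,1)$. If $\rho$ is constant there, its value is rational by Lemma 2, and the subinterval lies in $\Gamma$. Otherwise the interior of the range of $\rho$ contains a fraction with prime denominator, and the subinterval again meets $\Gamma$. ∎

## 4 Instability and Cycling of the Iterative Scheme

The analysis begins by showing that growth along the ray in (3.4) survives coupling to variables which do not themselves grow appreciably.

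**Lemma 5** *Let $T=T_{A,B}$ satisfy $T^qz^\star=\lambda z^\star$ with $z^\star\ne0$ and $\lambda>1$. Then there is an $\epsilon\in(0,1)$ with the following property. If $z_0$ is a positive multiple of $z^\star$, $\nu_0=0$, and for all $l\ge0$,*
$$|z_{l+1}-Tz_l|\le\epsilon(|z_l|+\nu_l),\qquad0\le\nu_{l+1}\le(1+\epsilon)\nu_l+2|z_l|,\tag{4.1}$$
*then $\{z_l\}$ is unbounded.*

*Proof:* Fix $\lambda_1\in(1,\lambda)$. By (3.2) the circle map of $T^q$ is a contraction near the ray through $z^\star$. Hence there are a closed sector $\Sigma$ about this ray and an $\eta>0$ such that
$$z\in\Sigma,\quad|z'-T^qz|\le\eta|z|\qquad\Longrightarrow\qquad z'\in\Sigma,\quad|z'|\ge\lambda_1|z|.$$
Set $C=1+2\max_{|z|=1}\sum_{l<q}|T^lz|$ and $L=C/(\lambda_1-1)$.

Consider any sequence satisfying (4.1) with $z_0\in\Sigma$, $|z_0|=1$ and $0\le\nu_0\le L$. Since $T$ is Lipschitz, $z_l=T^lz_0+O(\epsilon)$ for $l\le q$, and $\nu_q\le L+C-1+O(\epsilon)$. These estimates are uniform over such sequences. For small $\epsilon$ it follows that
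$$z_q\in\Sigma,\qquad|z_q|\ge\lambda_1,\qquad\nu_q\le L+C\le L|z_q|.$$
By homogeneity the argument can be repeated, giving $|z_{kq}|\ge\lambda_1^k|z_0|$. ∎

Next consider the limit $\tau\to\infty$ for $0<\gamma<1$. In the terms of (2.2) with $j\ge2$, divide numerators and denominators by $\tau$. This shows that $F_\tau(Z)$ extends to $1/\tau=0$, continuously in $(Z,1/\tau)$, and smoothly near the limit points with $x\ne0$. The limit $F_\infty$ is given by
$$x^+=a|x|-e_1,\qquad e_1^+=\frac{x-x^+}{1+|x|},\qquad e_j^+=0,\quad j\ge2.\tag{4.2}$$
Decompose $x=sa/\gamma+t$ and $e_1=va/\gamma+f$ with $t,f\perp a$, and set
$$z=(s,s+v),\qquad N=\max\{|t|,|f|,|t+f|,|e_2|,\dots,|e_n|\},\qquad\|Z\|=|z|+N.$$
The plane $N=0$ is invariant under $F_\infty$. The restriction to this plane is
$$G(z)=T_\gamma z+\Big(0,\ \frac{|s|(s^+-s)}{1+|s|}\Big),\tag{4.3}$$
where $s^+$ is the first component of $T_\gamma z$. With $\omega_l=1/(1+|x_l|)$, the transversal components obey
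$$t_{l+1}=-f_l,\qquad f_{l+1}=\omega_l(t_l+f_l),\tag{4.4}$$
and consequently
$$t_{l+3}=-\omega_{l+1}\big[(1-\omega_l)t_{l+1}+\omega_lt_l\big].\tag{4.5}$$
For the properties of the Brouwer degree used below, see [3, Chapter 1].

**Lemma 6** *Let $\gamma\in\Gamma$, with $q$ as in (3.4). There is a bounded open set $\Omega_0\subset\mathbb R^2$ with $0\notin\overline{\Omega}_0$ such that $\deg(I-G^q,\Omega_0,0)$ is defined and nonzero.*

*Proof:* With $d=\gamma+v$, the map $G$ reads
$$s^+=\gamma(1+|s|)-d,\qquad d^+=\frac{d+s}{1+|s|}.$$
On the convex set $\mathcal Q=\{|d|\le2,\ |s|\le3/(1-\gamma)\}$ it satisfies $|s^+|<3/(1-\gamma)$ and $|d^+|\le2$. Equality in the latter bound requires $s=0$ and $|d|=2$, in which case $s^+\ne0$. Thus $G^2$, and hence $G^q$, maps $\mathcal Q$ into its interior. The degree of $I-G^q$ on this interior is therefore $1$.

Since case (ii) holds, $T_\gamma^q$ has no nonzero fixed point. Also, $G^q(z)=T_\gamma^qz+O(|z|^2)$. Hence the degree of $I-G^q$ on a small disc about the origin is the winding number of
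$$e^{i\theta}-T_\gamma^qe^{i\theta}=e^{i\theta}\big(1-R(\theta)e^{ig(\theta)}\big),\qquad R(\theta)=|T_\gamma^qe^{i\theta}|.$$
Here $p$ in (3.3) is chosen so that $g$ has a zero, which implies $|g|<2\pi$. The second factor meets the negative real axis exactly when $g=0$ and $R>1$. At such a point $g'=R^{-2}-1<0$, so the crossing is transversal and clockwise. The number $k$ of these points is finite, and $k\ge1$ by (3.4). The degree on the disc is thus $1-k$. Removing the closed disc from the interior of $\mathcal Q$ leaves a set $\Omega_0$ with degree $k$. ∎

**Theorem 2** *Suppose that the median is a data point with $\gamma\in\Gamma$, and let $q$ be as in (3.4). Then there are constants $\tau_0,C_1,C_2>0$, depending on the data, such that for every $\tau\ge\tau_0$ the solution is unstable and (2.1) has an admissible $q$-periodic orbit satisfying*
$$\max_{l,l'}|\mu_l-\mu_{l'}|\ge C_1/\tau,\qquad\max_l|\mu_l-\mu^\star|\le C_2/\tau.\tag{4.6}$$

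*Proof:* As $\tau\to\infty$, the maps $H_\tau$ converge uniformly on the unit sphere to the homogeneous map
$$z^+=T_\gamma z+\big(\gamma(|x|-|s|),0\big),\qquad t^+=-f,\qquad f^+=t+f,\qquad e_j^+=0,\quad j\ge2.$$
This map satisfies $|z^+-T_\gamma z|\le N$ and $N^+\le N$. Let $\epsilon$ be given by Lemma 5. For each sufficiently large $\tau$ there is then a ball about $Z=0$ on which $F_\tau$ satisfies
$$|z^+-T_\gamma z|\le N+\tfrac\epsilon2(|z|+N),\qquad N^+\le N+\tfrac\epsilon2(|z|+N).$$
These inequalities imply (4.1) with $\nu=2N/\epsilon$. An orbit starting with $N=0$ at a small positive multiple of $z^\star$ is admissible, and by Lemma 5 it cannot remain in the ball. Instability follows from Lemma 1.

To obtain the cycle, let $\Omega=\{z\in\Omega_0,\ N<1\}$. For $\kappa\in[0,1]$, let $E_\kappa$ be the map $F_\infty$ with the component $f^+$ multiplied by $\kappa$. Its orbits satisfy (4.4) – (4.5) with $\omega_l=\kappa/(1+|x_l|)$.

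Suppose that a periodic orbit of $E_\kappa$ has $\bar t=\max_l|t_l|>0$, attained at the index $l+3$. Then (4.5) forces $\omega_{l+1}=1$, so $x_{l+1}=0$ and $t_{l+1}=0$. This gives the contradiction
$$\bar t=\omega_l|t_l|\le\frac{|t_l|}{1+|t_l|}<\bar t.$$
Hence every periodic orbit of $E_\kappa$ lies in the plane $N=0$, where $E_\kappa=G$. In particular, $E_\kappa^q$ has no fixed point on $\partial\Omega$. Since $E_0^q$ takes its values in that plane, homotopy invariance and the reduction property give
$$\deg(I-F_\infty^q,\Omega,0)=\deg(I-E_0^q,\Omega,0)=\deg(I-G^q,\Omega_0,0)\ne0.$$
Because $F_\tau^q\to F_\infty^q$ uniformly on $\overline\Omega$, the map $F_\tau^q$ has a fixed point in $\Omega$ for all large $\tau$. The corresponding orbits are uniformly bounded, which gives the second estimate in (4.6).

If the first estimate failed, a sequence of these orbits would converge to a periodic orbit of $F_\infty$ starting in $\overline\Omega$ and having constant $x$. By (4.2), all $e_j$ would vanish and $x=a|x|$ would hold. This would give $Z=0$, which is not in $\overline\Omega$.

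Finally, (2.1) implies $|d_j^+|-1\le(|d_j|-1)/(1+|r_j|)$. Since $x$ is not constant, the product of the factors $1/(1+|r_j|)$ over a period is less than one. Hence $|d_j|\le1$ along the orbit. ∎

**Corollary 1** *Let $m\ge2$, $n\ge3$ and $c_j=1$. Let $\mathcal A\subset\mathbb R^{m\times n}$ consist of the data with distinct, non-colinear points whose median is one of the points. The conclusions of Theorem 2 hold on a nonempty subset of $\mathcal A$ which is open in $\mathbb R^{m\times n}$ and dense in $\mathcal A$.*

*Proof:* Take the data in $\mathcal A$ with $\gamma\in\Gamma$. This set is open since $\Gamma$ is open and contained in $(0,1)$. It is nonempty since a sum of $n-1\ge2$ unit vectors can have any length in $(0,1)$, and such a length excludes colinearity.

For data in $\mathcal A$, two of the unit vectors in (2.5) are linearly independent. Their orthogonal complements span $\mathbb R^m$, so the map $(y_2,\dots,y_n)\mapsto a$ has a surjective derivative. Small perturbations of the data therefore realize all vectors near $a$. Since $|a|\le1$, some of these have length in $\Gamma$ by Lemma 4. ∎

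**Remark 1** *The triangle with vertices $(0,0)$ and $(7,\pm24)$ has $\gamma=14/25$. By (3.5), its solution is unstable and the scheme has a cycle of period 7 for all large $\tau$. By (4.6) the cycle lies within $O(1/\tau)$ of the median, so in a computation with a fixed tolerance it may resemble convergence.*

## 5 Attracting Cycles of the Iterative Scheme

A cycle is called *attracting* here if the map is smooth near it and all eigenvalues of the Jacobian over one period have modulus less than one. Such a cycle attracts an open set of initial states, and it persists under small smooth perturbations of the map.

**Lemma 7** *For every prime $q\ge7$ there is a nonempty open interval $J_q\subset\Gamma$ such that, for $\gamma\in J_q$, the map $G$ has an attracting cycle of minimal period $q$ on which $s$ never vanishes.*

*Proof:* Let $\gamma_0$ be the left endpoint of the interval on which $\rho=1/q$. At $\gamma_0$ the function $g$ is nonnegative and has a zero $\theta_0$. Thus $g'(\theta_0)=0$, and by (3.2), $z_0=e^{i\theta_0}$ generates a $q$-periodic solution $\xi_l$ of (1.1). By Lemma 3, no $\xi_l$ vanishes and case (iii) is excluded. Hence case (i) holds, and by uniqueness the reversed sequence $\xi_{-l}$ is a shift of $\xi_l$. Summing (1.1) over a period gives $\sum\xi_l=\gamma_0\sum|\xi_l|$, so the sequence changes sign.

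Near $z_0$ the map $T_{\gamma_0}^q$ is linear with determinant one. In the basis $\{z_0,iz_0\}$ it has the form $\left[\begin{smallmatrix}1&\beta\\0&1\end{smallmatrix}\right]$, where $\beta\ne0$ by case (i). Since $g(\theta_0+\eta)=-\beta\eta^2+O(\eta^3)$, it follows that $\beta<0$.

Now write
$$G^q(re^{i\theta})=rR(r,\theta,\gamma)\,e^{i(\theta+g(r,\theta,\gamma))}.$$
For small $r>0$ and $(\theta,\gamma)$ near $(\theta_0,\gamma_0)$, the signs along the first $q$ steps are those of $\xi_l$. Hence $R$ and $g$ extend smoothly across $r=0$. At $(0,\theta_0,\gamma_0)$, using (3.7) and (3.8),
$$R=1,\qquad g=g_\theta=0,\qquad R_\theta=\beta<0,\qquad g_\gamma=-\sum\xi_l|\xi_l|<0.$$
By (4.3), the derivative $g_r$ is given by (3.6) with $b_l=(0,|\xi_l|(\xi_{l+1}-\xi_l))$. Averaging the resulting sum with its time reversal gives
$$g_r=\sum_l\xi_{l+1}|\xi_l|(\xi_{l+1}-\xi_l)=\sum_{l:\ \xi_l\xi_{l+1}<0}|\xi_l\xi_{l+1}|\,(|\xi_l|+|\xi_{l+1}|)>0,\tag{5.1}$$
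where the sums extend over one period.

By the implicit function theorem, the equations $R=1$, $g=0$ have a solution $(\theta(r),\gamma(r))$ with $\gamma'(0)=-g_r/g_\gamma>0$. For small $r>0$ this gives nonconstant $q$-cycles. Their parameters fill an interval $J_q$ to the right of $\gamma_0$, which lies in $\Gamma$ by Lemma 4.

In polar coordinates the Jacobian over a period is
$$J=\begin{bmatrix}1+rR_r&rR_\theta\\g_r&1+g_\theta\end{bmatrix}.$$
For small $r>0$ it satisfies $\det(J-I)=-\beta g_rr+O(r^2)>0$ and $\det(J+I)>0$. Differentiating (4.2) in the plane $N=0$ gives
$$0<\det J=\prod_l\frac{1+\operatorname{sign}(s_l)s_{l+1}}{(1+|s_l|)^2}\le\prod_l\frac1{1+|s_l|}<1.$$
These three conditions place both eigenvalues in the open unit disc. ∎

**Theorem 3** *Let $q\ge7$ be prime, and suppose that the median is a data point with $\gamma\in J_q$. Then for all sufficiently large $\tau$ the scheme (2.1) has an attracting cycle of minimal period $q$. In particular, $\mu_l$ fails to converge for a nonempty open set of admissible initial states.*

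*Proof:* The cycle of Lemma 7 is a cycle of $F_\infty$ with $x_l\ne0$, along which the Jacobian is block diagonal. The planar block is stable by Lemma 7, and the blocks for $e_2,\dots,e_n$ vanish. The transversal block is (4.4) with $\omega_l=1/(1+|s_l|)\le\bar\omega<1$. By (4.5) its solutions satisfy $|t_{l+3}|\le\bar\omega\max\{|t_l|,|t_{l+1}|\}$, so they decay exponentially.

The cycle is therefore attracting for $F_\infty$, and it persists with nonconstant $x$ for small $1/\tau$. It is admissible by the last step in the proof of Theorem 2. Its open basin thus meets the interior of the set of admissible states. ∎

**Corollary 2** *For every $\tau>0$ and every prime $q\ge7$ there is a nonempty open set of four-point data in the plane, with unit weights, whose median is not a data point and for which (2.1) has an attracting $q$-cycle with nonconstant $\mu$.*

*Proof:* Let $\gamma\in J_q$, and take two copies of the origin together with the points $(\gamma,\pm\sqrt{1-\gamma^2})$. Replacing the two dual variables at the origin by their mean gives the scheme with weights $1,\frac12,\frac12$, to which Theorem 3 applies. The difference of these two variables is multiplied by $1/(1+|x_l|)$ in each step and does not affect the other variables. Hence the four-point scheme has an attracting cycle for some large step size.

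This cycle persists when the copies are moved to $(0,\pm\delta)$ with small $\delta>0$, and also for all data near the resulting trapezoid. Such data form a convex quadrilateral, whose median is the intersection of its diagonals. Since (2.2) involves only the products $\tau y_j$, rescaling the data gives the claim for any prescribed $\tau$. ∎

**Remark 2** *By Corollary 2, Theorem 1 cannot be made global with a step size chosen independently of the data. The corollary does not address step sizes adapted to the data.*

## 6 Data for Which No Step Size Is Stable

As $\tau$ decreases, the weights $w_j$ in (2.3) rise from $0$ to $1$, and the slopes $A,B$ of the underlying recurrence change. The data below are arranged so that these slopes follow a curve on which an expanding ray persists. The points are spread over many scales, so that only a small fraction of the weights is in transition at any $\tau$. The curve is one of the critical curves studied in [10].

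**Lemma 8** *There is a smooth function $A(B)$ on $(0,1)$, decreasing from $(1+\sqrt5)/2$ to $\sqrt2$ with $-\frac12<A'<0$, such that $T_{A(B),B}^7(-1,0)=\lambda(-1,0)$ for some $\lambda=\lambda(B)>1$.*

*Proof:* Let $U_3=A^3-2A$ and $U_4=A^4-3A^2+1$. On $(\sqrt2,(1+\sqrt5)/2)$ one has $U_3>0>U_4$. The function $-U_4/U_3$ decreases there from $\infty$ to $0$, with derivative $-((A^2-1)^3+3)/U_3^2$. Hence there are unique $A$ in this interval and $\lambda>0$ with
$$\lambda U_3=1-B^2,\qquad\lambda U_4=-B.$$
The identity $U_3^2-AU_3U_4+U_4^2=1$ and implicit differentiation give
$$\lambda^2=1+B(1-B^2)(A-B)>1,\qquad A'=-\frac{1+B^2}{\lambda^2((A^2-1)^3+3)}\in(-\tfrac12,0).$$
The terms $s_{-1},\dots,s_7$ of the orbit of $(-1,0)$ are
$$0,\quad-1,\quad-B,\quad1-B^2,\quad\lambda(A^2-1),\quad\lambda A,\quad\lambda,\quad0,\quad-\lambda,$$
which proves the claim. ∎

By Lemma 8, $A+B$ is increasing and equals $2$ at a unique $B_0\in(0,1)$. Set $\gamma_*=1-B_0$, and for $B_0\le B<1$ define
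$$\hat W=\frac{2\gamma_*}{A-B},\qquad\hat C=\frac{\gamma_*(A+B-2)}{A-B},$$
so that
$$A=1+\frac{\hat C+\gamma_*}{\hat W},\qquad B=1+\frac{\hat C-\gamma_*}{\hat W}.\tag{6.1}$$
The function $\hat W$ increases from $1$ with positive derivative, while $\hat C$ starts at $0$ and tends to $\gamma_*$ as $B\to1$. Since $1>A-1\ge1-B$,
$$\frac{d\hat C}{d\hat W}=\frac{(A-1)+(1-B)A'}{1-A'}\in(0,1).$$
Let $h(u)$ be the square root of this derivative at $\hat W=1+u$. The integral of $h^2$ over its whole domain is $\gamma_*$, and $h>h^2$. Thus there is a $u_1$ in the interior of this domain with $\int_0^{u_1}h\,du=\gamma_*$.

For a positive integer $K$, the data consist of $2K$ copies of the origin and the points
$$2^j\Big(h_j,\ \pm\sqrt{1-h_j^2}\Big),\qquad h_j=h(j/K),\qquad j=1,\dots,\lfloor Ku_1\rfloor.\tag{6.2}$$
Equivalently, the origin has weight $1$ and each point in (6.2) has weight $1/(2K)$.

**Theorem 4** *If $K$ is sufficiently large, then the geometric median of these data is the origin, and the solution of (2.1) is unstable for every $\tau>0$.*

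*Proof:* The vector in (2.5) is $(\gamma_K,0)$, where $\gamma_K=\frac1K\sum_jh_j\to\gamma_*<1$. Hence the origin is the median for large $K$.

In this proof $j$ labels the pairs in (6.2), so that $w_j=1/(1+2^j\tau)$. Set
$$W=1+\frac1K\sum_jw_j,\qquad C=\frac1K\sum_jw_jh_j^2,$$
$$A_\tau=1+\frac{C+\gamma_K}W,\qquad B_\tau=1+\frac{C-\gamma_K}W.$$
Let $k$ be the number of pairs with $2^j\tau\le1$. Geometric series give
$$\sum_{j\le k}(1-w_j)\le2,\qquad\sum_{j>k}w_j\le2.\tag{6.3}$$
Therefore, as $K\to\infty$ and uniformly in $\tau$,
$$W=1+\frac kK+o(1),\qquad C=\int_0^{k/K}h^2\,du+o(1).$$
By (6.1), the distance from $(A_\tau,B_\tau)$ to the compact arc $\mathcal P=\{(A(B),B):1\le\hat W\le1+u_1\}$ tends to zero uniformly in $\tau$.

The states which are symmetric under reflection in the first axis form an invariant subspace for $F_\tau$. On it, write $x=(s,0)$, and let $(Wv,0)$ be the weighted sum of all dual errors. Let $w_j\phi_j$ be the dual error at the upper point of the $j$-th pair. With $z=(s,s+v)$ and $\nu=\max_j|\phi_j|$, the quantity $|z|+\nu$ is a norm on this subspace. The map (2.3) becomes
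$$\phi_j^+=w_j\phi_j+P_jx,\qquad s^+=s-v^+,$$
$$Wv^+=Wv+(W-C)s-\gamma_K|s|-\frac1K\sum_jw_j(1-w_j)\phi_{j,1},$$
where $\phi_{j,1}$ is the first component of $\phi_j$. With (6.3) it follows that $H_\tau$ satisfies
$$|z^+-T_{A_\tau,B_\tau}z|\le\frac{4\nu}K,\qquad\nu^+\le\nu+|z|.\tag{6.4}$$

For $P\in\mathcal P$, let $\epsilon_P$ be given by Lemmas 5 and 8. Cover $\mathcal P$ by finitely many maximum norm balls with centers $P$ and radii $\epsilon_P/4$, and let $\bar\epsilon$ be the smallest $\epsilon_P$ used. Choose $K$ so large that $4/K\le\bar\epsilon/2$ and every $(A_\tau,B_\tau)$ is within $\bar\epsilon/4$ of $\mathcal P$.

For any $\tau>0$, (6.4) now gives
$$|z^+-T_Pz|\le\tfrac12\epsilon_P(|z|+\nu)$$
for one of the centers $P$. The difference $F_\tau-H_\tau$ is of second order, so $F_\tau$ satisfies (4.1) with $T=T_P$ and $\epsilon=\epsilon_P$ on a small ball in the symmetric subspace. The states with $\nu=0$ and $z=(-r,0)$ are admissible for small $r>0$. By Lemma 5 their orbits leave this ball, and Lemma 1 completes the proof. ∎

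**Remark 3** *The copies of the origin carry equal dual variables throughout this proof, so the instability is unrelated to nonuniqueness of the dual solution at a repeated point. Theorem 4 asserts instability only. The existence of a cycle for every $\tau$ is not claimed.*

## 7 Conclusion

The local stability theorem of [6] has been extended to all step sizes, and its assumption that the median is not a data point has been shown to be indispensable. For an open and dense subset of the non-colinear data violating that assumption, every sufficiently large step size gives instability and a periodic orbit. On smaller open sets there is an attracting cycle, and for one data set with a repeated point no step size is stable. A general convergence guarantee thus requires a change to the method. Testing the condition $\gamma\le1$ at the data points, as discussed for Weiszfeld's method in [2], detects all cases in Theorems 2 – 4, though not those in Corollary 2. The Lebesgue measure of $\Gamma$ and the behavior of the scheme for $\gamma\notin\Gamma$ have not been determined.
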